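\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}

\begin{document}

\title{A Short Proof Of The Simplified Condition\\ For Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\begin{center}
\textbf{Abstract}
\end{center}
A quantile regression is identified by a restriction on its error given the predictor. When the predictor is a time series, possibly heteroscedastic, it is more convenient to condition on the current innovation alone. Peng and Qi (2025) proved three theorems on when the two restrictions agree. In this note, we obtain all three from one short lemma on a Fourier transform. The proof also removes every moment assumption on the additive term in their third theorem.
\end{quote}

\section{Introduction}

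Quantile regression describes how a quantile of a response moves with a predictor; see Koenker (2005) for the general theory and Liu et al.\ (2024) for predictability tests with persistent predictors. A typical model for financial data is
\begin{equation}\label{QR}
\left\{\begin{array}{l}
Y_t=\alpha_q+\beta_qX_t+U_t,\quad X_t=\mu+\rho X_{t-1}+\sum_{j=0}^{\infty}c_jV_{t-j},\\[2pt]
U_t=\sigma_{t,y}\varepsilon_t,\quad V_t=\sigma_{t,x}\eta_t,
\end{array}\right.
\end{equation}
where $q\in(0,1)$, $c_0\ne0$, and the volatilities $\sigma_{t,x}$ and $\sigma_{t,y}$ are positive. Write $W_t=X_t-c_0V_t$ for the contribution of the past, and suppose that the innovation $(\varepsilon_t,\eta_t)$ is independent of $(\sigma_{t,x},W_t)$. The usual identification condition is
\begin{equation}\label{con1}
\P(U_t\le0|X_t)=q.
\end{equation}
Two simpler candidates are
\begin{equation}\label{con2}
\P(U_t\le0|V_t)=q
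\end{equation}
and
\begin{equation}\label{con3}
\P(\varepsilon_t\le0|\eta_t)=q.
\end{equation}
Comparing them leads to three questions. Do (\ref{con1}) and (\ref{con2}) agree when the volatilities are constant? For general volatilities, do (\ref{con2}) and (\ref{con3}) agree, and do (\ref{con1}) and (\ref{con3})? In other words, can one remove an independent shift, an independent scale, or both from the conditioning variable?

Peng and Qi (2025) answer these questions in three theorems, which we number as in their arXiv version. Their proofs introduce auxiliary variables having the conditional laws of the innovation given the sign of the error, and then identify these laws through three cancellation lemmas. The lemma for sums uses characteristic functions and the moment problem, the lemma for products requires a further pair of auxiliary variables, and the lemma for affine maps uses an induction on mixed moments. We know of no other proof of the three theorems.

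In this note, we prove them without conditional laws, auxiliary variables, induction, or the moment problem. The main step is to divide a Fourier transform by its leading power at the origin and pass to the limit. The additive term disappears in this limit whatever its distribution. Consequently, the same step handles the moment conditions in all three theorems, and the third theorem no longer needs the additive term to have any moments.

Several ingredients come from earlier work. The Fourier criterion (\ref{crit}) below is the basis of the specification tests of Bierens (1982). Using analyticity to get around the zeros of a characteristic function is familiar in deconvolution; see, e.g., Evdokimov and White (2012). The cancellation on a dense set in Lemma~\ref{lem1}(a), and the reduction of products to sums by signs and logarithms in Theorem~\ref{thm2}, are retained from Peng and Qi (2025).

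\section{Main Results}

We first prove one lemma and then deduce the three theorems from it. All random variables are real, and equalities of conditional expectations hold almost surely. We write $\phi_S(t)=\E(e^{itS})$ and $M_S(t)=\E(e^{tS})$.

For a bounded random variable $\xi$ and any random variable $S$,
\begin{equation}\label{crit}
\E(\xi|S)=0\quad\text{if and only if}\quad \E(\xi e^{itS})=0~\text{ for all }t\in\mathbb{R}.
\end{equation}
This is just the uniqueness theorem for Fourier transforms: the left side says that the finite signed measure $B\mapsto\E\{\xi I(S\in B)\}$ is zero, and the right side says that its transform is zero.

\begin{lemma}\label{lem1}
Let $\xi$ be bounded, and let $(\xi,Y)$ be independent of $(Z,W)$. Then $\E(\xi|Y)=0$ implies $\E(\xi|YZ+W)=0$. The converse holds in either of the following cases:

\noindent (a). $Z=1$, and $\phi_W$ is nonzero on a dense subset of $\mathbb{R}$.

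\noindent (b). $\P(Z>0)=1$, all moments of $Z$ are finite, and $M_Y$ is finite on $(-h,h)$ for some $h>0$.
\end{lemma}

\begin{proof}
The function $f(t)=\E(\xi e^{itY})$ is bounded and continuous on $\mathbb{R}$. Conditioning on $(Z,W)$ gives
\begin{equation}\label{key}
\E\big\{\xi e^{it(YZ+W)}\big\}=\E\big\{f(tZ)e^{itW}\big\},\qquad t\in\mathbb{R}.
\end{equation}
By (\ref{crit}), this proves the first assertion. For the converse, we assume that (\ref{key}) vanishes for every $t$ and show that $f\equiv0$.

In case (a), $f\phi_W\equiv0$. So $f$ vanishes on a dense set, and hence everywhere.

In case (b), $f$ extends analytically to the strip $|\mathrm{Im}\,t|<h$, since $|e^{itY}|\le e^{aY}+e^{-aY}$ for $|\mathrm{Im}\,t|\le a<h$. If $f\not\equiv0$, we can therefore write $f(t)=t^ng(t)$, where $n\ge0$ is an integer, $g$ is continuous, and $g(0)\ne0$. The function $g$ is bounded on $\mathbb{R}$, because $|g(t)|\le|f(t)|$ for $|t|\ge1$. Divide (\ref{key}) by $t^n$ and let $t\downarrow0$. Since $\E(Z^n)<\infty$, dominated convergence yields
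\[
0=\E\big\{Z^ng(tZ)e^{itW}\big\}\longrightarrow g(0)\E(Z^n)\ne0,
\]
a contradiction.
\end{proof}

\noindent\textbf{Remark 1.} The lemma allows $Z$ and $W$ to be dependent. In case (b), $W$ enters only through the factor $e^{itW}$, which has modulus one and tends to one. This is why it needs no moments, whereas expanding $(YZ+W)^n$, as in Lemma~3 of Peng and Qi (2025), calls for all of them.

\medskip

\noindent\textbf{Remark 2.} The following example, which is not needed below, shows that the moment assumption on $Z$ cannot simply be dropped as well. Let $\P(W=0)=1/3$ and $\P(W=2^k)=\P(W=-2^k)=2^{-k}/6$ for integers $k\ge0$, and put $Z=\max(|W|,1)$. Independently of $W$, let $\P(Y=0)=q$ and $\P(Y=1)=\P(Y=-1)=(1-q)/2$. Given $Y\ne0$, the step from $W$ to $YZ+W$ sends $0$ to $1$ or $-1$, and sends $w\ne0$ to $0$ or $2w$, with equal probabilities. This preserves the law of $W$, as does the trivial step when $Y=0$. Hence $\xi=I(Y=0)-q$ satisfies $\E(\xi|YZ+W)=0$, although $Y$ is bounded and $\E(\xi|Y)=\xi\ne0$.

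\bigskip

From now on, fix $q\in(0,1)$ and take
\[
\xi=I(X\le0)-q,
\]
so that $\P(X\le0|S)=q$ means exactly that $\E(\xi|S)=0$.

First, we remove a shift. With $(X,Y,W)=(U_t,c_0V_t,W_t)$, Theorem~\ref{thm1} gives conditions under which (\ref{con1}) and (\ref{con2}) agree when the volatilities in (\ref{QR}) are constant.

\begin{theorem}\label{thm1}
Let $(X,Y)$ be independent of $W$, and suppose that at least one of the following holds:

\noindent (C1): $\phi_W$ is nonzero on a dense subset of $\mathbb{R}$.

\noindent (C2): $M_Y$ is finite on $(-h,h)$ for some $h>0$.

\noindent Then $\P(X\le0|Y+W)=q$ if and only if $\P(X\le0|Y)=q$.
\end{theorem}

\begin{proof}
Take $Z=1$ in Lemma~\ref{lem1}. Then (C1) is case (a), and (C2) is case (b).
\end{proof}

Second, we remove a scale. Since $U_t$ and $\varepsilon_t$ have the same sign, Theorem~\ref{thm2} with $(X,Y,Z)=(\varepsilon_t,\eta_t,\sigma_{t,x})$ compares (\ref{con2}) with (\ref{con3}).

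\begin{theorem}\label{thm2}
Let $(X,Y)$ be independent of $Z$, where $\P(Z>0)=1$, and suppose that at least one of the following holds:

\noindent (C3): $\phi_{\ln Z}$ is nonzero on a dense subset of $\mathbb{R}$.

\noindent (C4): $\E\{|Y|^\delta+|Y|^{-\delta}I(Y\ne0)\}<\infty$ for some $\delta>0$.

\noindent Then $\P(X\le0|YZ)=q$ if and only if $\P(X\le0|Y)=q$.
\end{theorem}

\begin{proof}
The ``if'' part is the first assertion of Lemma~\ref{lem1} with $W=0$. Conversely, assume $\E(\xi|YZ)=0$. Put $L=\ln|Y|$, with $L=0$ when $Y=0$, and put $\xi_s=\xi I(sY>0)$ for $s=\pm1$. The variable $I(sY>0)e^{it(L+\ln Z)}$ is a bounded function of $YZ$, as it equals $e^{it\ln|YZ|}$ when $sYZ>0$ and zero otherwise. Its product with $\xi$ therefore has mean zero, and (\ref{crit}) gives $\E(\xi_s|L+\ln Z)=0$.

Apply Lemma~\ref{lem1} with $(\xi_s,L,1,\ln Z)$ in place of $(\xi,Y,Z,W)$. Condition (C3) gives case (a), and (C4) gives case (b) because $e^{\delta|L|}\le1+|Y|^\delta+|Y|^{-\delta}I(Y\ne0)$. Thus $\E(\xi_s|L)=0$. Since $Y=se^L$ when $sY>0$, we have, for every real $t$,
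\[
\E(\xi e^{itY})=\E\{\xi I(YZ=0)\}+\sum_{s=\pm1}\E\big\{\xi_s\exp(itse^L)\big\}=0.
\]
By (\ref{crit}), $\E(\xi|Y)=0$.
\end{proof}

Third, we remove both. With $(X,Y,Z,W)=(\varepsilon_t,c_0\eta_t,\sigma_{t,x},W_t)$, Theorem~\ref{thm3} compares (\ref{con1}) with (\ref{con3}). It contains Theorem~3 of Peng and Qi (2025), which assumes in addition that all moments of $W$ are finite.

\begin{theorem}\label{thm3}
Let $(X,Y)$ be independent of $(Z,W)$, where $\P(Z>0)=1$. Suppose that all moments of $Z$ are finite and that $M_Y$ is finite on $(-h,h)$ for some $h>0$. Then $\P(X\le0|YZ+W)=q$ if and only if $\P(X\le0|Y)=q$.
\end{theorem}

\begin{proof}
This is case (b) of Lemma~\ref{lem1} for $\xi=I(X\le0)-q$.
\end{proof}

\end{document}
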